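# With bounded rereading, versatile shifts need quadratic time to simulate three stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A versatile shift rewrites a two-sided sequence around a dot. Its Gödel encoding gives a transparent recurrent network whose machine configuration is a point of the unit square. Such shifts simulate push-down automata and one-tape Turing machines in real time. We determine what they pay for a third stack.

We give a language that three stacks recognize in real time, but on which every versatile shift, even a nondeterministic one, needs $\Omega(n^2)$ steps if its input heads make $O(n)$ moves. This is optimal. The bound extends to networks of shifts that share many stacks and are activated one at a time. With $P$ activations, $S$ bits of control, $w\le S$ bits per stack symbol and the same restriction on the input, the optimal nondeterministic time is $\Theta(n+n^2/(PSw))$, up to constant factors in $P$, $S$ and $w$.

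Two examples follow: i) a context-free language with three parsing strategies, on which deterministic shifts with one-way input need quadratic time, and ii) a real-time three-stack transduction that costs $n^{3/2}$ steps, up to logarithmic factors, even with unlimited rereading. The bounds concern Gödel-encoded shifts, not arbitrary maps of the square.

## 1. Introduction

Recurrent artificial neural networks (R-ANNs) can hold symbolic data in the digits of their activations (Siegelmann and Sontag, 1995). Moore (1991) showed that two coordinates suffice for a Turing machine, by encoding the two halves of its tape. Carmantini et al. (2017) extended Moore's generalized shift to the versatile shift (VS), which can also insert and delete symbols. They compiled each VS, step for step, into a piecewise affine map of the unit square and then into a modular R-ANN.

Their reason for introducing the VS was speed: a universal model may still be a slow simulator of another automaton. They suggested sequences with more than two sides for automata with several stacks. They also built an interactive parser in which a controller activates one shift at a time. This leaves a basic question about the architecture. How much time is lost by working with two sides, and can modules or access to the environment recover it?

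A VS is a machine with two push-down stores, so the question is also a classical one. With one-way input, a single work tape needs quadratic time to simulate two (Maass, 1985; Li and Vitányi, 1988). Galil et al. (1989) proved a nearly quadratic bound for nondeterministic simulation, and monotone expanders close the remaining gap (Dvir and Wigderson, 2010; Bourgain and Yehudayoff, 2013). Two tapes, by contrast, simulate any number of tapes with logarithmic slowdown (Hennie and Stearns, 1966). Okechukwu (2027) recently showed that the optimal on-line time is then $\Theta(n\log n/\log\log n)$.

Two stacks lie between these cases. Li (1988) simulated them on one nondeterministic tape in time $O(n^{3/2}\sqrt{\log n})$. Combined with the one-tape bounds, this shows that two stacks with one-way input need time $n^{4/3-o(1)}$ to simulate three. We know of no stronger published bound. With two-way input, Maass et al. (1993) separated two stacks from three by an $\Omega(n\log n)$ bound.

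In this work we show that the exponent for one-way input is exactly 2. More generally, we exhibit a real-time three-stack language for which

$$T\,P\,S\,w\ \ge\ 2^{-O(r)}\,n^2 .$$

Here the simulator takes $T$ steps, in $P$ phases that each use two of its stacks. It has $S$ bits of control and $w\le S$ bits per stack symbol. It reads its input with at most $r$ heads, which make at most $rn$ moves. It may be nondeterministic and may depend on $n$. For fixed $r$, this inequality and $T\ge n$ are tight in all four resources. The inequality also gives $\Omega(n\log n)$ for a VS with unrestricted input heads.

The proof draws a computation on a surface of genus $O(P)$, cuts it along a small separator, and exchanges pieces between computations. Separators were applied to planar circuits by Lipton and Tarjan (1980) and Savage (1984), and to two stacks by Li (1988) and Maass et al. (1993). The exchange descends from the crossing sequences of Hennie (1965). Our treatment of rereading follows the branching-program literature (Borodin et al., 1993; Beame et al., 2001). We add three ingredients: the genus bound for switching modules, an exchange lemma that loses no logarithmic factor, and a single real-time language that stays quadratically hard for every fixed $r$.

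We then give two examples. The first is a parsing problem with three strategies and one-way input. The second removes the restriction on rereading for a task with output.

| Abbreviation or symbol | Meaning |
|---|---|
| R-ANN | Recurrent artificial neural network |
| VS | Versatile shift |
| $T$, $P$ | Numbers of steps and of phases |
| $S$, $w$ | Bits of control and bits per stack symbol |
| $r$ | At most $r$ input heads and $rn$ head moves |

**Table 1. Abbreviations and resources.** Logarithms are binary, and $[M]=\{1,\dots,M\}$.

## 2. Methods

We first define the machines and the task. We then divide a computation into regions with little traffic between them, and show how regions can be exchanged. Finally, we construct inputs that require heavy traffic.

### 2.1 Elements of Stack Computation

#### 2.1.1 From Versatile Shifts to Shift Networks

Let $1\le w\le S$ be integers. A *shift network* has at most $2^S$ control states and at most $2^S$ stacks, over an alphabet of at most $2^w$ symbols. Its read-only input lies between two endmarkers and is scanned by $h$ heads. A transition changes the control state and performs one of four actions:

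- push a specified symbol on a specified stack;
- pop a specified symbol from a specified stack, provided it is on top;
- move a specified head by $-1$, $0$ or $1$, provided it scans a specified symbol;
- append a bit to a write-only output.

A run starts in the initial state, with empty stacks and all heads on the left endmarker. It is *accepting* if it ends in an accepting state. Acceptors write no output. A network is *deterministic* if at most one transition applies in each configuration. It is *one-way* if it has a single head, which never moves left.

A run *has $P$ phases* if it can be divided into $P$ time intervals, each touching at most two stacks. A network *accepts $L$ at length $n$ with resources $(T,P,r)$* if:

1. it has at most $r$ heads;
2. it accepts no word of length $n$ outside $L$;
3. every word of length $n$ in $L$ has an accepting run with at most $T$ steps, $P$ phases and $rn$ head moves.

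Here $r$ is a positive integer. One-way networks have $r=2$.

A VS acts on a dotted sequence $\alpha.\beta$, which we take to be blank outside a finite part. It replaces a bounded word around the dot and then moves the dot a bounded distance. With $\alpha$ and $\beta$ regarded as stacks, this is a bounded number of pops and pushes. Conversely, a two-stack machine is a VS that keeps its control state beside the dot. We allow a VS to consult the input heads and to write output. This includes the case in which the input is initially part of the dotted sequence, since it can be loaded in linear time.

Thus, up to a constant factor in time, a VS is a fixed shift network with two stacks, and $P=1$. The R-ANN that Carmantini et al. derive from it has the same running time. If a controller activates several shifts in turn, on different pairs of stacks, each activation is one phase.

#### 2.1.2 Routing Programs

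A *routing program* acts on three initially empty stacks of bits. It is a word over the following instructions:

- $\mathtt{load}_b$ pushes the bit $b$ on stack 1;
- $\mathtt{move}_{ij}$ moves the top bit of stack $i$ to stack $j$;
- $\mathtt{check}_b$ pops stack 1 and requires the popped bit to be $b$;
- $\mathtt{wait}$ does nothing.

The language $\mathrm{ROUTE}$ consists of the programs that never pop an empty stack and pass all their checks. The *routing function* is defined on programs that use an instruction $\mathtt{emit}$ in place of the checks. This instruction pops stack 1 and outputs the bit. A network computes the function if it accepts exactly the executable programs and every accepting run has the correct output.

Three stacks, and hence a shift with three sides, perform either task in real time.

### 2.2 Runs as Graphs on a Surface

A set of pairs $i<j$ of points on a line is *noncrossing* if it contains no $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. On $p$ points such a set is an outerplanar graph, so it has fewer than $2p$ pairs. The numbers of pairs that start and end at each point determine the set, by bracket matching. There are therefore $2^{O(p)}$ noncrossing sets on $p$ points.

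The *run graph* has the steps of a run as its vertices. A *time edge* joins consecutive steps. An *arc* joins each push to the pop, if any, that removes the pushed symbol. Every vertex has degree at most three, and the arcs of each stack are noncrossing.

We use the following separator theorem. An $N$-vertex graph embedded in a closed surface of Euler genus $\gamma$, orientable or not, has treewidth $O(\sqrt{(\gamma+1)N})$ (Gilbert et al., 1984; Dujmović et al., 2017). Consequently, for any nonnegative vertex weights, one can delete $O(\sqrt{(\gamma+1)N})$ vertices so that each remaining component has at most half the total weight.

**Lemma 1.** *Let a run have at most $T$ steps and $P$ phases. Give its steps nonnegative weights of total $W$, and let $b,R\ge1$ be integers. The steps can be partitioned into regions, of which at most*

$$\sigma=O\Big(\sqrt{RP\,(T/b+P)}\Big)$$

*are called special, so that:*

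1. *each special region consists of at most $b$ consecutive steps;*
2. *every other region has weight at most $W/R$;*
3. *every edge between different regions has an end in a special region.*

*Proof.* Take one disc for each phase, and place the steps of the phase along its horizontal diameter. Assign one of its two stacks to the upper half and the other to the lower half. Arcs internal to the phase can be drawn in these halves without crossings. A step whose arc leaves the phase is enclosed by no internal arc of the same stack. Join it to the boundary of the disc by a vertical stub.

Consider one stack and two phases. By the last-in, first-out order, the arcs between these phases are nested, and their stubs are consecutive in both discs. One rectangular band, twisted if necessary, therefore carries all of them.

If a stack is touched by $p$ phases, the pairs of phases joined by its bands are noncrossing, so it needs fewer than $2p$ bands. The numbers $p$ sum to at most $2P$. Add one band for each time edge between phases. We obtain a connected surface made of at most $P$ discs and at most $5P$ bands. Capping its boundary circles gives a closed surface of Euler genus $O(P)$.

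Now divide each phase into blocks of at most $b$ consecutive steps, with $N\le T/b+P$ blocks in all. Contract each block to a vertex carrying its total weight. This does not increase the genus.

Proceed in stages $i=0,\dots,\lceil\log R\rceil-1$. At the start of stage $i$, every component has weight at most $W/2^i$. Apply the separator theorem to those of weight greater than $W/2^{i+1}$. They are disjoint and fewer than $2^{i+1}$, so by Cauchy–Schwarz the stage deletes $O(\sqrt{2^iPN})$ vertices. The total over all stages is $O(\sqrt{RPN})$. Take the deleted blocks as the special regions and the remaining components as the others. ∎

### 2.3 Cutting and Pasting Runs

#### 2.3.1 Cuts and Their Interfaces

A *cut* divides a run into consecutive *segments*, each within one phase, and colors each segment red or blue. It has *size at most $s$* if it has at most $s$ segments and at most $sS/w$ arcs join different colors.

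Apply Lemma 1 with $b=\lfloor S/w\rfloor$, and start a new segment whenever the region or the phase changes. There are at most $2\sigma+P$ segments, and at most $b\sigma$ arcs join different regions. Hence every coloring of the regions gives a cut of size at most $s=2\sigma+P$. Since $1/b\le2w/S$,

$$(sS)^2=O\big(R\,(TPSw+P^2S^2)\big). \tag{1}$$

Number the segments of a cut $1,\dots,m$. For each stack and each $i<j\le m$, let $u_{ij}$ be the word pushed in segment $i$ and popped in segment $j$, with its top on the right. Let $u_{i,m+1}$ be the word pushed in segment $i$ and never popped. A *window* is the interval of input positions that one head occupies during one segment. It takes the color of that segment.

The *interface* of the cut records:

1. the number of segments, their colors, and the stacks each one touches;
2. the control state at the end of each segment;
3. all windows, and the head positions and output length at the end of each segment;
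4. for each stack, the set of pairs $(i,j)$, with $j\le m+1$, for which $u_{ij}$ is nonempty;
5. the words $u_{ij}$ for which $j\le m$ and segments $i$ and $j$ have different colors.

It records no times and no stack heights. This is what saves the logarithmic factor.

**Lemma 2.** *Fix a shift network with $h$ heads.*

*(a) Among runs with at most $H$ head moves and written bits in total, the cuts of size at most $s$ have at most*

$$2^{O(sS+hs\log(2+H/s))}$$

*different interfaces.*

*(b) Let accepting runs $\rho$ and $\rho'$, on words $z$ and $z'$ of length $n$, have cuts with the same interface. Let $z''$ have length $n$ and agree with $z$ on all red windows and with $z'$ on all blue windows. Then the red segments of $\rho$ and the blue segments of $\rho'$, taken in order, form an accepting run on $z''$. Each segment writes the same bits at the same output positions as before.*

*Proof.* (a) Items 1 and 2 take $O(sS)$ bits.

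Item 3 is determined by the displacements of the heads, the extents of the windows from their starting points, and the number of bits written in each segment. These are at most $4hs$ integers whose absolute values sum to at most $3H$. There are $2^{O(hs\log(2+H/s))}$ such lists.

For each stack that is used, item 4 is a noncrossing set on the segments touching that stack and the point $m+1$. There are at most $4m$ such points over all stacks, so item 4 takes $O(s)$ bits.

Item 5 contains at most $sS/w$ symbols. With one extra bit per symbol to mark the ends of words, it takes $O(sS)$ bits.

(b) States, head positions and output lengths agree at all segment boundaries. Every segment sees the input symbols it saw before. It remains to check each stack.

Let $u_{ij}$ and $u'_{ij}$ be the words of the two runs for this stack. Put $v_{ij}=u_{ij}$ if segment $i$ is red, and $v_{ij}=u'_{ij}$ otherwise. By item 5, $v_{ij}$ is also the word that the chosen segment $j$ pops in its own run. By item 4, the pairs with nonempty $v_{ij}$ are noncrossing.

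In its own run, the chosen segment $j$ replaces the suffix

$$v_{1j}\,v_{2j}\cdots v_{j-1,j}\qquad\text{by}\qquad v_{j,m+1}\,v_{j,m}\cdots v_{j,j+1},$$

and touches nothing below it. It can therefore be executed on any stack that has this suffix.

We show by induction that, before segment $j$, the combined run has the stack content

$$\prod_{i=1}^{j-1}\big(v_{i,m+1}\,v_{i,m}\cdots v_{ij}\big). \tag{2}$$

This holds for $j=1$. If $v_{ij}$ is nonempty, then $v_{i'j'}$ is empty whenever $i<i'<j<j'$. So (2) ends with $v_{1j}\cdots v_{j-1,j}$. Segment $j$ can therefore be executed, and it leaves (2) with $j+1$ in place of $j$. ∎

#### 2.3.2 Wirings

A *wiring* of a language $L$ is a family of words $z(x,y)$ of equal length, indexed by $x,y\in\{0,1\}^M$, with $M$ disjoint pairs of marked positions. The two positions of pair $i$ encode $x_i$ and $y_i$. All other symbols are fixed. We require that $z(x,y)\in L$ exactly when $x=y$.

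A cut *separates* a pair if one of its positions lies in no blue window and the other lies in no red window.

**Lemma 3.** *Suppose an acceptor with $h$ heads accepts no $z(x,y)$ with $x\ne y$. Suppose every $z(x,x)$ has an accepting run with at most $H$ head moves and a cut of size at most $s$ that separates at least $k$ pairs. Then*

$$k=O\big(sS+hs\log(2+H/s)\big).$$

*Proof.* Choose such a run and cut for each $x$. The interface determines the set $I$ of separated pairs.

Suppose $x\ne x'$ have the same interface and agree outside $I$. In each pair $i\in I$, put $x_i$ at the position lying in no blue window and $x'_i$ at the position lying in no red window. Give the other pairs their common values. By Lemma 2(b) the resulting word is accepted. But one of its pairs has unequal bits, a contradiction.

Each interface thus serves at most $2^{M-k}$ strings $x$, so there are at least $2^k$ interfaces. Lemma 2(a) gives the claim. ∎

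### 2.4 Permutations That Mix

**Lemma 4.** *Let $\pi$ be a permutation of $[M]$. Suppose $[M]$ splits into $K\ge2$ classes, on each of which $\pi$ is increasing, and let $n\ge8M\lceil\log K\rceil$. Then $\mathrm{ROUTE}$ has a wiring of length $n$ that pairs the $i$th load with the $\pi(i)$th check from the end. Consecutive loads are at a fixed distance $g\ge n/(8M)$, and so are consecutive checks.*

*Proof.* Load $M$ items on stack 1. Distribute them between stacks 2 and 3 according to any predicate, and then return the two piles in turn. This takes $2M$ moves and preserves the order within each pile. Radix sorting therefore sorts the items stably by class in $2M\lceil\log K\rceil$ moves.

The initial arrangement has item $i$ at height $i$, and the target arrangement has it at height $\pi(i)$. Both sort to the same arrangement. Moves are reversible, so $4M\lceil\log K\rceil\le n/2$ moves lead from the first to the second.

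Follow these moves by $M$ checks. Use waits to space the loads, and likewise the checks, at distance $g=\lfloor n/(4M)\rfloor$. Pad to length $n$. ∎

We need the monotone expanders of Bourgain and Yehudayoff (2013). There are constants $d$ and $\kappa>0$ such that, for every sufficiently large $\nu$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $[\nu]$ with

$$\Big|\bigcup_{j}\psi_j(A)\Big|\ge(1+\kappa)|A|\qquad\text{whenever }|A|\le\nu/2. \tag{3}$$

**Lemma 5.** *For $0<\lambda<1/2$ there are $D,K\le\lambda^{-O(1)}$ with the following property. For every $\nu$ as in (3), there is a permutation $\pi$ of $[M]$, where $M=D\nu$, that is increasing on each of $K$ classes and satisfies*

$$|\pi(U)\cap V|\le\frac{|U||V|}{M}+\lambda\sqrt{|U||V|} \tag{4}$$

*whenever $U$ and $V$ are unions of the groups $\{1,\dots,D\},\{D+1,\dots,2D\},\dots$*

*Proof.* For each $j$ take six maps: $\psi_j$, its inverse, the identity outside its domain, the identity outside its range, and two copies of the full identity. Together they define a $4d$-regular multigraph on $[\nu]$. Its adjacency matrix is symmetric and diagonally dominant, hence positive semidefinite.

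By (3), at least $\kappa|A|$ edges leave each set $A$ of at most $\nu/2$ vertices. Cheeger's inequality then bounds all nontrivial normalized eigenvalues by a constant $\theta<1$ (see Hoory et al., 2006). Choose the least $t$ with $\theta^t\le\lambda$, and put $D=(4d)^t$ and $K=(6d)^t$.

There are $M$ walks of length $t$. Number them once in order of their first vertex and once in order of their last vertex. Let $\pi$ convert the first numbering to the second. Classify the walks by the sequence of maps they follow. A composition of increasing partial maps is increasing, so $\pi$ is increasing on each class. Groups correspond to vertices, and (4) is the expander mixing lemma for the $t$th power of the graph. ∎

## 3. Results

**Theorem 1.** *Let $1\le w\le S$.*

*(a) There is an absolute constant $c$ such that every shift network accepting $\mathrm{ROUTE}$ at length $n$ with resources $(T,P,r)$ satisfies*

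$$T\ge n\qquad\text{and}\qquad TPSw\ge2^{-cr}n^2 .$$

*(b) For all $n$ and $P$, a one-way network with $O(S)$ control bits, $O(w)$ bits per symbol and $O(P)$ phases accepts $\mathrm{ROUTE}$ at length $n$ in time $O(n+n^2/(PSw))$. It can be made deterministic if $P=1$ or $S\ge\log n$. For $P=1$ it has two stacks and does not depend on $n$.*

*Proof of (a).* The word $\mathtt{wait}^n$ is in the language and $\mathtt{wait}^{n-1}\mathtt{check}_0$ is not. Some head must therefore reach position $n$, so $T\ge n$. This proves the claim when $n\le2^{cr}$, and we assume that $n$ is larger.

*The hard words.* Put

$$\lambda=\frac1{72r},\qquad R=648r^2 .$$

Take $\pi$ from Lemma 5 with $\nu=\lfloor n/(8D\lceil\log K\rceil)\rfloor$, and take the wiring of Lemma 4. Then $D=(2r)^{O(1)}$ and $M=\Omega(n/r)$. Checks are numbered from the end.

For each $x$ choose an accepting run on $z(x,x)$ within the given resources. Give weight one to its head moves and weight zero to its other steps. Form regions and segments as in Section 2.3.1, with a common bound $s$ satisfying (1).

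Let $\eta=2^{-c_1r}$, where $c_1$ is a large absolute constant. Suppose, for a contradiction, that

$$sS\le\eta M. \tag{5}$$

For large $c_1$ this implies $2Drs\le M/R$ and $b\le M/R$.

*Most pairs are seen whole by no region.* Let region $a$ contain $\ell_a$ head moves and $m_a$ segments. Let $U_a$ be the union of the groups having a load in one of its windows. Define $V_a$ in the same way for checks.

A window spanned by $\ell$ moves contains at most $\ell/g+1$ loads, and these are consecutive. The groups that they meet contain at most $\ell/g+2D$ indices. The same holds for checks. Hence

$$|U_a|,\ |V_a|\ \le\ \mu_a:=\ell_a/g+2Dr\,m_a .$$

The run has at most $rn$ head moves. A special region has at most $b$ of them, and any other region has at most $rn/R$. Since $1/g\le8M/n$ and $g\ge1$,

$$\sum_a\mu_a\le9rM,\qquad\max_a\mu_a\le9rM/R .$$

By (4), the number of indices $i$ with both $i\in U_a$ and $\pi(i)\in V_a$ for some $a$ is at most

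$$\sum_a\mu_a\Big(\frac{\mu_a}{M}+\lambda\Big)\le9rM\Big(\frac{9r}{R}+\lambda\Big)=\frac M4 .$$

*Many pairs can be separated.* For each $i$, count the regions with $i\in U_a$ and the regions with $\pi(i)\in V_a$. These counts sum to at most $18rM$, so at most $M/4$ indices have a count above $72r$. For at least $M/2$ indices, therefore, the two sets of regions are disjoint and have at most $72r$ members in all.

Color the regions independently and uniformly at random. For each such index, the first set is entirely red and the second entirely blue with probability at least $2^{-72r}$. Some coloring thus separates at least $2^{-72r-1}M$ pairs.

This holds for every $x$. The function $s\log(2+rn/s)$ increases with $s$, so Lemma 3 and (5) give

$$2^{-72r-1}M=O\Big(r\eta M\log\Big(2+\frac{rn}{\eta M}\Big)\Big)=O\big(c_1r^2\,2^{-c_1r}M\big).$$

The implied constant is absolute. For large $c_1$ this is false for every $r\ge1$, so (5) fails.

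By (1) it follows that

$$TPSw+(PS)^2\ge2^{-O(r)}n^2 .$$

If the first term is the larger, we are done. Otherwise $PS\ge2^{-O(r)}n$, and the claim follows from $T\ge n$. ∎

*Proof of (b).* We simulate the three stacks directly. Round $S$ up to a multiple of $w$. A *packet* consists of $S$ simulated symbols, stored $w$ to a cell and followed by a delimiter. Put $B=\lceil n/(PS)\rceil$.

Each simulated stack is stored in three parts. Its top part is in the control. Its middle part is in a *cache* held on two working stacks. Its bottom part is on a private stack. A sweep moves the cache from one working stack to the other and back, and can insert or delete packets on the way.

The network executes rounds of $S$ instructions in its control. After each round it makes one sweep, exchanging at most one packet with each middle part. This keeps between $S$ and $3S$ symbols in each top part, or the whole stack if it is shorter.

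After every $B$ rounds, the network exchanges at most one delimited bundle of $B$ packets between each middle part and its private stack. This keeps between $B$ and $3B$ packets in each middle part, or fewer if the private stack is empty. For a transfer, it first brings the bottom of the middle part to the dot. Only one working stack and the private stack are then involved.

To count rounds and packets, the cache contains a yardstick of $B$ marks. Measuring the middle parts and marking bundles takes $O(B)$ sweeps per $B$ rounds.

A sweep costs $O(BS/w)$ steps, and there are $O(n/S)$ sweeps. The total time is $O(n+nB/w)=O(n+n^2/(PSw))$, and the transfers use $O(P)$ phases.

Any positive yardstick length gives a correct simulation, so a nondeterministic network can guess it. If $S\ge\log n$, the control can count it out. If $P=1$, we omit the yardstick and the private stacks and let the cache grow. ∎

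**Corollary 1.** *Among versatile shifts whose input heads make $O(n)$ moves, the optimal time for $\mathrm{ROUTE}$ is $\Theta(n^2)$, with or without nondeterminism. The same holds for the routing function. With unrestricted heads, a fixed shift network that uses at most $n^{1-\varepsilon}$ phases, for a fixed $\varepsilon>0$, needs time $\Omega(n\log n)$ for $\mathrm{ROUTE}$.*

*Proof.* The first statement is Theorem 1 with $P=1$ and $r,S,w$ fixed.

The simulation in (b) also computes the routing function. Conversely, a network for that function yields an acceptor for $\mathrm{ROUTE}$: it reads each check as $\mathtt{emit}$, and uses one more left-to-right head to compare its outputs with the checks.

For the last statement, take $r=\max(h,\lceil T/n\rceil)$. Then (a) gives $r2^{cr}=\Omega(n^{\varepsilon})$, so $r=\Omega(\log n)$. ∎

### 3.1 Example 1: Three Parsing Strategies

The garden-path parser of Carmantini et al. tries one strategy, diagnoses a failure, repairs its parse and changes strategy. Its unbounded working memory consists of two sequences, since the diagnosis module consults only the top of its own stack. We ask whether parsers of this kind remain efficient when there are more strategies.

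Two real-time deterministic push-down automata can run side by side in one VS that reads a stream. The union of their languages is therefore recognized in real time. With three automata this fails.

Take three disjoint *kinds* of brackets, each with a round and a square pair. Let $\mathcal D$ contain the words in which the brackets of each kind, considered alone, are correctly matched. Its complement is the union of three real-time deterministic context-free languages, and is thus context-free.

**Theorem 2.** *For even $n$, every one-way shift network that accepts $\mathcal D$ at length $n$ in $T$ steps and $P$ phases satisfies $TPSw=\Omega(n^2)$. The optimal time in which a deterministic one-way VS decides the context-free complement of $\mathcal D$ is $\Theta(n^2)$.*

*Proof.* We lay out a monotone expander on three stacks (compare Dujmović et al., 2016). We may assume that $n$ is large. Put $\nu=\lfloor n/(6d+2)\rfloor$ and take the maps in (3). Write brackets in the following passes:

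1. For $v=\nu,\dots,1$, open a bracket of kind 1.
2. For each $j=1,\dots,d$, make two passes:
   - for $v=1,\dots,\nu$, close kind 1 and open kind 2, and also open kind 3 if $v$ is in the domain of $\psi_j$;
   - for $v=\nu,\dots,1$, close kind 2 and open kind 1, and also close kind 3 if $v$ is in the range of $\psi_j$.
3. For $v=1,\dots,\nu$, close a bracket of kind 1.

Say that a bracket *belongs* to the value $v$ for which it was written. Matched brackets of kinds 1 and 2 belong to the same $v$, in consecutive passes. Since $\psi_j$ is increasing, those of kind 3 join $v$ to $\psi_j(v)$.

The length $n_0$ is even and satisfies $(4d+2)\nu\le n_0\le(6d+2)\nu$. Pad the word to length $n$ with fixed matched pairs. Letting the shapes of the first $n_0$ brackets vary gives a wiring of $\mathcal D$.

*Every balanced coloring is costly.* Color these $n_0$ positions so that each color occurs at least $n_0/4$ times. Let $e$ be the number of adjacent positions with different colors plus the number of matched pairs with different colors.

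Call $v$ *mixed* if its brackets have both colors, and *pure* otherwise. The brackets of $v$ are connected by adjacencies and matched pairs that belong to $v$ alone. Hence at most $e$ vertices are mixed. Each vertex has at most $6d+2$ brackets, so each color occurs on at least $\nu/6$ vertices.

Let $A$ be the smaller of the two classes of pure vertices. Then $\nu/6-e\le|A|\le\nu/2$. By (3), at least $\kappa|A|$ vertices outside $A$ are images of vertices of $A$. Each of them is mixed, or is joined to $A$ by a matched pair with different colors. Thus $\kappa(\nu/6-e)\le2e$, and $e=\Omega(n)$.

*A fast run gives a balanced coloring.* An accepting run must reach position $n$, since otherwise the last symbol could be changed to an opening bracket. In particular, $T\ge n$. Give weight one to the moves onto the first $n_0$ positions, and form regions and segments as in Section 2.3.1 with $R=8$.

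Suppose $sS\le\eta n$ for a small constant $\eta$. Then all regions, including the special ones, have weight at most $n_0/8$. Color regions red until their weight reaches $n_0/4$, and color the rest blue. Give each position the color of the move onto it. Both colors occur at least $n_0/4$ times.

At most $s$ adjacent positions differ in color. Since the head is one-way, at most $s$ positions lie in more than one window. The cut therefore separates at least $e-2s=\Omega(n)$ pairs. Lemma 3 bounds this number by $O(\eta n\log(1/\eta))$, a contradiction for small $\eta$.

Hence $sS=\Omega(n)$. As in Theorem 1, (1) and $T\ge n$ give $TPSw=\Omega(n^2)$.

Exchanging the accepting and rejecting states turns a deterministic decider for the complement into one for $\mathcal D$. The simulation in Theorem 1(b) gives the quadratic upper bound. ∎

### 3.2 Example 2: Unlimited Rereading

An interactive system may use its environment as memory, by returning to the input whenever it likes. For the routing function this lowers the exponent from $2$ to $3/2$, and no further.

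**Theorem 3.** *Every VS that computes the routing function with a fixed number of unrestricted input heads takes $\Omega(n^{3/2}/\log^2n)$ steps on some program of length $n$, even if it is nondeterministic. A deterministic VS with one two-way head computes the function in $O(n^{3/2}\log^2n)$ steps.*

The lower bound limits the output of each region separately, following the method of Borodin and Cook (1982). Dietzfelbinger and Maass (1993) studied the related problem of transposing a matrix with one work tape and an output tape.

*Proof of the lower bound.* Let $T$ bound the time at length $n$. We may assume that $n$ is large and $n\le T\le n^2$. Put $M=\lfloor n/(8\lceil\log n\rceil)\rfloor$.

*Choice of the permutation.* There is a permutation $\pi$ of $[M]$ such that, for every $t\ge1$,

$$|\pi(U)\cap V|\le|V|/2+6t\log(M+1) \tag{6}$$

whenever $U$ and $V$ are unions of at most $t$ intervals and $|U|\le M/12$.

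Indeed, choose $\pi$ uniformly at random. For an integer $k\ge|V|/2$, the probability that the intersection has at least $k$ elements is at most $\binom{|V|}{k}12^{-k}\le2^{-k}$. There are at most $(M+1)^{4t}$ pairs $(U,V)$ for each $t$. The total probability of failure is therefore at most $\sum_{t\ge1}(M+1)^{-2t}<1$.

Apply Lemma 4 with $K=M$, and replace the checks by $\mathtt{emit}$. This gives programs $z(x)$. Counting output bits from the end, bit $\pi(i)$ of the correct output is $x_i$.

*Choice of the data.* An interface determines the set $U$ of loads in red windows and the set $V$ of output bits written by red segments.

Suppose that accepting runs on $z(x)$ and $z(x')$ have cuts with this interface, and that $x$ and $x'$ agree on $U$. By Lemma 2(b), the red segments for $x'$ and the blue segments for $x$ form an accepting run on $z(x)$. Its output must be correct, so $x$ and $x'$ also agree on $\pi^{-1}(V)$. Thus the interface occurs for at most a fraction $2^{-|V\setminus\pi(U)|}$ of all $x$.

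By Lemma 2(a), runs of at most $n^2$ steps have at most $n^{c_2t}$ interfaces of size at most $t$, where $c_2$ depends only on the VS. Since $\sum_{t\ge1}n^{-2t}<1$, there is an $x$ such that, for every $t$, every cut of size at most $t$ of every such accepting run on $z(x)$ satisfies

$$|V\setminus\pi(U)|\le(c_2+2)\,t\log n. \tag{7}$$

*Counting the output.* Take an accepting run on this $z(x)$ with at most $T$ steps. Apply Lemma 1 with unit weights, $P=b=1$ and $R=\lceil200T/n\rceil$. Every region has at most $n/200$ steps, and $\sigma=O(T/\sqrt n)$.

If $e_a$ edges leave region $a$, put $t_a=h(1+e_a)$. There are at most $2\sigma+1$ regions and at most $3\sigma$ edges between them. Hence

$$\sum_at_a=O(T/\sqrt n).$$

If this sum exceeds $M/25$, then $T=\Omega(M\sqrt n)$ and we are done. Assume it does not.

Color region $a$ red and everything else blue, taking maximal monochromatic segments. This cut has size at most $t_a$. Its sets $U_a$ and $V_a$ are unions of at most $t_a$ intervals, and

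$$|U_a|\le\frac{n}{200g}+t_a\le\frac{2M}{25}<\frac M{12}.$$

Adding (6) and (7) gives $|V_a|=O(t_a\log n)$. The sets $V_a$ partition the output, so $M=O(T\log n/\sqrt n)$. This is the stated bound. ∎

*Proof of the upper bound.* The VS emulates a work tape. One pass with three binary counters tests executability and finds the final stack heights.

Divide the emit instructions into consecutive batches of $B=\Theta(\sqrt n)$. For each batch, traverse the program backwards and follow its emitted items back to their loads. A table of $B$ records stores the current stack and height of each followed item, or its bit once its load has been reached.

On parallel tracks of $O(\log n)$ cells, keep the three current heights, the current emit number and the limits of the batch. For each stack, also keep the greatest height of a followed item on it. These counters determine in $O(\log n)$ steps whether an instruction handles an item of the batch. Only then are the table and the three maxima updated, at a cost of $O(B\log^2n)$. After the traversal, output the recorded bits in order.

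Each instruction handles at most one item, and each item is emitted at most once. There are therefore at most $n$ table updates over all batches. The total time is

$$O\big((n/B)\,n\log n+nB\log^2n\big)=O(n^{3/2}\log^2n).\qquad∎$$

## 4. Discussion and Outlook

We have determined the cost of simulating three stacks with two sides when rereading is bounded. It is quadratic, as it already is for Moore's generalized shifts. Insertion and deletion permit the real-time simulation of further automata, but they do not improve this worst case. A third side removes the cost entirely.

Theorem 1 also measures what modularity provides. For a fixed network of two-sided modules with bounded rereading, the product of time and module activations on $\mathrm{ROUTE}$ is $\Omega(n^2)$. Linear time thus requires a number of activations proportional to the length of the input. The same statement holds for a multitape Turing machine and the number of times it changes its active tape, since a tape is a pair of stacks.

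The lower bounds make no assumption on how the controller computes. They therefore apply to trained controllers of finite precision with two discrete stacks, such as discretized two-stack versions of the networks of Joulin and Mikolov (2015). To recognize $\mathrm{ROUTE}$ exactly from a stream in linear time, such a controller needs $Sw=\Omega(n)$.

Three limitations remain. First, the bounds concern shifts and the R-ANNs that encode them. An arbitrary affine map may alter unboundedly many digits at once, and our run graph does not describe it. Second, we have not treated recognition with two-sided probabilistic error. Third, with unlimited rereading our polynomial bound applies to the routing function, whose output is written once. For the decision problem $\mathrm{ROUTE}$, we only place the time of a VS with unrestricted heads between $\Omega(n\log n)$ and $O(n^{3/2}\log^2n)$. Replacing the factor $2^{-cr}$ in Theorem 1 by an inverse polynomial in $r$ would give a polynomial separation there as well.
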